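# Sharp Filter Order for Stochastic Linear-Quadratic Zero-Sum Games with Markovian Regime Switching and Correlated Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much memory the controller needs in the soft-constrained $H_\infty$ game of Xiang and Shi when the information is no longer nested. In their model the disturbance sees all the noise, and the optimal control comes from a linear filter whose order is the state dimension $n$. Here each player sees the Markov chain and one Brownian motion, and the two Brownian motions have correlation $\rho_i$ in regime $i$. Suppose that the numbers $\log|\rho_i|$ with $0<|\rho_i|<1$ span a space of dimension $d\ge1$ over $\mathbb Q$. For homogeneous systems with bounded coefficients, standard weights and attenuation level above the open-loop threshold, a linear filter of order
$$(c_\rho+o(1))\,n\,(\log(1/\varepsilon))^{d/(d+1)}$$
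guarantees the open-loop value to within $\varepsilon$, where $c_\rho$ is explicit. Under a Diophantine condition, valid for all algebraic and almost all correlations, an example in each dimension shows that linear filters can improve neither the exponent nor the constant. Under the same condition, a second example shows that the exponent is optimal among nonlinear filters with sensitivity polynomial in $1/\varepsilon$. Without the condition the exponent can fail to exist.

**Keywords:** zero-sum stochastic differential game, regime switching, partial information, Riccati equation, filter order, Chebyshev number

## 1 Introduction

A robust control problem with an $H_\infty$ constraint can be treated as a zero-sum *linear-quadratic* (LQ) game between the control and the disturbance; see Başar and Bernhard [2]. With complete information, such stochastic games are solved by Riccati equations. Yu [23] constructed feedback control-strategy pairs. Sun [17] proved that uniform convexity-concavity implies solvability of the Riccati equation and a feedback representation of the open-loop saddle point. Wu, Li and Zhang [20] studied the regime switching case.

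Xiang and Shi [21] added partial information. Their controller observes a Markov chain and one of two Brownian motions, while the disturbance observes everything. They obtained the saddle point from two systems of Riccati equations and an $n$-dimensional filter. Finite systems of filters also appear in the overlapping information games of Shi, Wang and Xiong [15] and Si and Shi [16]. In these models the conditional expectations of the players commute, so estimating another player's estimate soon produces nothing new.

Without this property one meets an infinite regress of estimates, recognized by Willman [19] and Townsend [18]. Makarov and Rytchkov [12] showed that the regress can rule out a finite state description, and Nimark [13] approximated it by truncation. For zero-sum games with additive Gaussian noise, Guan, Shames and Summers [7] bounded the error of low-rank approximations to the Gramians of the belief dynamics. Babichenko [1] replaced the belief hierarchy by a fixed point in impulse responses. We know of no earlier matching upper and lower bounds for the number of states needed to reach a given accuracy.

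We obtain such bounds for the state equation, cost and controller of [21], when the disturbance observes only the chain and a Brownian motion correlated with the controller's. The answer depends on the arithmetic of the correlations. With two regimes and $\rho=(1/2,1/4)$, the worst-case order of an $\varepsilon$-optimal linear filter grows like $1.70\,n(\log(1/\varepsilon))^{1/2}$. With $\rho=(1/2,1/3)$ it grows like $0.90\,n(\log(1/\varepsilon))^{2/3}$. (Both constants are rounded.)

Our results assume (H1)–(H3) below and $0<|\rho_i|<1$ for some $i$. They are expressed through the Chebyshev numbers $\tau_N$ of the set of all products of the numbers $\rho_i^2$.

(1) Every game has a linear filter of order $2nN$ whose worst-case cost exceeds the value by at most $c^N\tau_N^2$ (Theorem 4.2). The construction uses a Riccati equation in a space of holomorphic functions, whose global solvability we prove (Theorem 4.1).

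(2) For every $n$ there is a game in which, for large $N$, every linear filter of order less than $2nN$ loses at least $N^{-cN}\tau_N^2$. Under the Diophantine Condition (D), this determines the least order asymptotically, including its constant (Theorem 5.1).

(3) Under Condition (D), there is a game with $n=2$ in which nonlinear filters of polynomial sensitivity need the same order up to a constant factor (Theorem 5.2).

Section 2 formulates the problem, and Section 3 estimates $\tau_N$. Section 4 constructs the filters. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries and problem formulation

Let $W,\overline W$ be scalar Brownian motions and let $\alpha$ be a Markov chain on a finite set $\mathcal S$, all three independent. The generator $(\lambda_{ij})$ has $\lambda_{ij}>0$ for $i\ne j$, and $\alpha(0)=i_0$. The augmented filtrations of $(W,\overline W,\alpha)$ and $(W,\alpha)$ are $\mathbb F$ and $\mathbb G$. We write $L^2_{\mathbb F}$ and $L^2_{\mathbb G}$ for the spaces of progressively measurable processes with $\|u\|^2=\mathbb E\int_0^T|u|^2ds<\infty$.

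Expectation given the whole path of $\alpha$ is denoted by $\mathbb E^\alpha$. The letter $c$ stands for positive constants that depend only on the data of the game and may change from line to line. We put $\mathbb N=\{0,1,\dots\}$ and $\Sigma=\operatorname{diag}(I,-I)$, with block sizes given by the context.

For $\xi\in\mathbb R^n$, consider
$$
\begin{aligned}
dx={}&(Ax+B_1u+B_2v)ds+(Cx+D_1u+D_2v)dW\\
&+(\bar Cx+\bar D_1u+\bar D_2v)d\overline W,\qquad x(0)=\xi,
\end{aligned}\tag{2.1}
$$
with the soft-constrained cost
$$
\begin{aligned}
J_\gamma(\xi;u,v)=\mathbb E\Big\{\langle Gx(T),x(T)\rangle+\int_0^T\big[&\langle Qx,x\rangle+2\langle S_1x,u\rangle+2\langle S_2x,v\rangle\\
&+\langle R_1u,u\rangle+\langle(R_2-\gamma^2I)v,v\rangle\big]ds\Big\}.
\end{aligned}\tag{2.2}
$$
Set $B=(B_1,B_2)$, $D=(D_1,D_2)$, $\bar D=(\bar D_1,\bar D_2)$, $S=(S_1^\top,S_2^\top)^\top$ and $R=\operatorname{diag}(R_1,R_2)$. We assume the following throughout.

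**(H1)** The coefficients are bounded measurable functions of $(s,\alpha(s))$, and $G$ is a function of $\alpha(T)$.

**(H2)** The matrices $G,Q,R$ are symmetric, $G\ge0$, $R$ is uniformly positive definite, and $Q-S^\top R^{-1}S\ge0$.

**(H3)** The level $\gamma$ exceeds the threshold of [21]:
$$\gamma>\gamma^*:=\inf_{u\in L^2_{\mathbb G}}\ \sup_{0\ne v\in L^2_{\mathbb F}}J_0(0;u,v)^{1/2}/\|v\|.$$

Fix $\rho\in[-1,1]^{\mathcal S}$, put $\bar\rho_i=(1-\rho_i^2)^{1/2}$, and define
$$dW'=\rho_\alpha dW+\bar\rho_\alpha d\overline W,\qquad d\overline W'=-\bar\rho_\alpha dW+\rho_\alpha d\overline W.$$
Then $(W',\overline W',\alpha)$ has the same law and the same filtration as $(W,\overline W,\alpha)$. Let $\mathbb G'$ be the augmented filtration of $(W',\alpha)$.

**Problem (C-SCG).** Player 1 chooses $u\in L^2_{\mathbb G}$ to minimize (2.2), and Player 2 chooses $v\in L^2_{\mathbb G'}$ to maximize it.

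**Lemma 2.1.** *There is $\delta>0$ such that*
$$J_\gamma(0;u,0)\ge\delta\|u\|^2,\qquad J_\gamma(0;0,v)\le-\delta\|v\|^2.\tag{2.3}$$
*The cost has a unique critical point $(u^*,v^*)$, which is the unique saddle point of Problem (C-SCG). The quantity*
$$\operatorname{gap}(u):=\sup_{v\in L^2_{\mathbb G'}}J_\gamma(\xi;u,v)-J_\gamma(\xi;u^*,v^*)$$
*satisfies*
$$\delta\|u-u^*\|^2\le\operatorname{gap}(u)\le c\|u-u^*\|^2.\tag{2.4}$$

*Proof.* Let $\xi=0$, $v=0$ and $\tilde u=u+R_1^{-1}S_1x$. By (H2), $\|\tilde u\|^2\le cJ_\gamma(0;u,0)$. Writing (2.1) with input $\tilde u$ gives $\|u\|\le c\|\tilde u\|$. Next, replace $v$ by $\lambda v$ in the definition of $\gamma^*$ and let $\lambda\to\infty$. This gives $J_0(0;0,v)\le(\gamma^*)^2\|v\|^2$, and (2.3) follows.

Let $\mathcal M=(\mathcal M_{jl})$ be the bounded self-adjoint operator of the quadratic form $J_\gamma(0;\cdot,\cdot)$. By (2.3), $\Sigma\mathcal M$ is coercive, so $\mathcal M$ is invertible. Hence there is exactly one critical point. By convexity-concavity, critical points and saddle points coincide. Expanding around this point and maximizing in $v$, we get
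$$\operatorname{gap}(u)=\langle(\mathcal M_{11}-\mathcal M_{12}\mathcal M_{22}^{-1}\mathcal M_{12}^*)(u-u^*),u-u^*\rangle,$$
which gives (2.4). ∎

**Definition 2.1.** A *filter of order $M$* generates a control by
$$dy=f_0(s,\alpha,y)ds+f_1(s,\alpha,y)dW,\qquad y(0)=y_0\in\mathbb R^M,\qquad u=h(s,\alpha,y).$$
Here $f_0,f_1,h$ are measurable, uniformly Lipschitz in $y$, and bounded at $y=0$. The filter is *linear* if these functions are affine in $y$. We denote by $M(\varepsilon)$ the least order of a linear filter with $\operatorname{gap}(u)\le\varepsilon$.

A filter has *sensitivity at most $\Lambda\ge1$* if $\sup_s\mathbb E|y(s)|^2\le\Lambda^2$ and, whenever it is restarted at the same time $t$ and regime $i$ from two states $y,\tilde y$, the outputs satisfy
$$\mathbb E\int_t^T|u-\tilde u|^2ds\le\Lambda^2|y-\tilde y|^2.$$
Every filter has finite sensitivity.

**Remark 2.1.** Lemma 2.1 also holds when $v$ ranges over $L^2_{\mathbb F}$, as in [21]. Under the Riccati hypotheses of [21, Theorem 4.4], the completion of squares in its proof shows that the outcome of the closed-loop saddle point is the critical point. Its control is generated by a linear filter of order $n$. Thus $M(0)\le n$ in that setting.

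## 3 The correlation parameter

Put $\mathcal S_0=\{i:0<|\rho_i|<1\}$. Unless stated otherwise, we assume from now on that $\mathcal S_0\ne\emptyset$, and set $q=\max_{i\in\mathcal S_0}\rho_i^2$. For $k\in\mathbb N^{\mathcal S}$ write $|k|=\sum_ik_i$ and $\rho^k=\prod_i\rho_i^{k_i}$, with $0^0=1$. Define
$$K=\{\rho^{2k}:k\in\mathbb N^{\mathcal S}\},\qquad \tau_N=\inf\Big\{\sup_K|p|:\ p\text{ monic of degree }N\Big\}.$$
List the positive elements of $K$ as $1=z_1>z_2>\cdots$.

The infimum may be restricted to polynomials with distinct roots in $[0,1]$: move each root to the nearest point of $[0,1]$, and then perturb. The Lagrange formula for the leading coefficient gives, for distinct $x_0,\dots,x_N\in K$,
$$\tau_N\ge\frac1{N+1}\min_a\prod_{b\ne a}|x_a-x_b|.\tag{3.1}$$
Taking $x_a=q^a$, we obtain
$$\tau_N\ge e^{-cN^2}.\tag{3.2}$$

The next lemma uses the classical choice of Fekete points.

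**Lemma 3.1.** *For each $N\ge1$ there are $k^1,\dots,k^N$ supported on $\mathcal S_0$, with $1\le|k^a|\le N$, such that the numbers $\hat z_a=\rho^{2k^a}$ lie in $[q^N,q]$ and*
$$\prod_{b\ne a}|\hat z_a-\hat z_b|\ge\tau_N/c,\qquad 1\le a\le N.$$

*Proof.* The finite set $K_N=K\cap[q^N,q]$ contains $q,\dots,q^N$. Each of its points has an exponent of the stated kind. Choose $\hat z_1,\dots,\hat z_N\in K_N$ maximizing $\prod_{a<b}|\hat z_a-\hat z_b|$. Then $p_a(z)=\prod_{b\ne a}(z-\hat z_b)$ attains its largest modulus on $K_N$ at $\hat z_a$.

On $[0,q^N]$, the $j$th Lagrange polynomial for the nodes $q,\dots,q^N$ has modulus at most
$$\prod_{l\ne j}\frac{q^l}{|q^l-q^j|}\le q^{N-j}\prod_{l\ge1}(1-q^l)^{-2}.$$
These bounds sum to at most $c$. Hence $|p_a|\le c|p_a(\hat z_a)|$ on $K\setminus\{1\}$. Now use $(z-1)p_a(z)$ in the definition of $\tau_N$. ∎

For $i\in\mathcal S_0$ let $\theta_i=\log(1/\rho_i^2)$. The group $\sum_i\mathbb Z\theta_i$ has a basis $\vartheta=(\vartheta_1,\dots,\vartheta_d)$, where
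$$d=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\theta_i:i\in\mathcal S_0\}.$$
Write $\theta_i=\langle\vartheta,\nu_i\rangle$ with $\nu_i\in\mathbb Z^d$, and define
$$\omega=\operatorname{vol}_d\operatorname{conv}\big(\{0\}\cup\{\nu_i/\theta_i:i\in\mathcal S_0\}\big),\qquad c_\rho=2\,\omega^{1/(d+1)}\Big(\frac{d+1}{2d}\Big)^{d/(d+1)}.\tag{3.3}$$
These numbers do not depend on the basis.

**Condition (D).** As $L\to\infty$, the least nonzero value of $|\sum_ik_i\theta_i|$ over integers $|k_i|\le L$ is at least $e^{-o(L^2)}$.

Condition (D) is automatic for $d=1$. It holds for almost every $\rho$ by the Borel–Cantelli lemma. It also holds for algebraic $\rho_i$, since Liouville's inequality bounds every nonzero $|\prod_i\rho_i^{2k_i}-1|$ with $|k_i|\le L$ from below by $e^{-cL}$.

**Proposition 3.1.** *We have $\tau_N\le z_1\cdots z_N$ and*
$$\log\frac1{z_N}\sim(N/\omega)^{1/d},\qquad \log\frac1{z_1\cdots z_N}\sim\frac d{d+1}\,\omega^{-1/d}N^{1+1/d}.\tag{3.4}$$
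*Under Condition (D), uniformly in $a\le N+1$,*
$$\prod_{b\le N+1,\ b\ne a}\frac{|z_a-z_b|}{\max(z_a,z_b)}\ge e^{-o(N^{1+1/d})},\tag{3.5}$$
*and $\log\tau_N\sim\log(z_1\cdots z_N)$.*

*Proof.* The first inequality follows by taking $p(z)=\prod_{a\le N}(z-z_a)$.

The map $\nu\mapsto e^{-\langle\vartheta,\nu\rangle}$ is a bijection from the semigroup $\mathsf S=\sum_i\mathbb N\nu_i$ onto $\{z_a\}$. Let $\mathsf C$ be the set of lattice points in the cone spanned by the $\nu_i$. We use a standard argument of Khovanskii [11]. By taking integer parts of coefficients, each point of $\mathsf C$ is an element of $\mathsf S$ plus one of finitely many lattice points. Since the $\nu_i$ generate $\mathbb Z^d$, a single translation moves these finitely many points into $\mathsf S$. Thus $\nu_0+\mathsf C\subset\mathsf S\subset\mathsf C$ for some $\nu_0$. Counting lattice points in dilates of the polytope in (3.3) gives
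$$\#\{a:z_a\ge e^{-L}\}=\omega L^d+O(L^{d-1}),\tag{3.6}$$
which implies (3.4).

Put $L=\log(1/z_{N+1})$. The factors in (3.5) equal $1-e^{-|\log(z_a/z_b)|}$. By (3.6), only $O(L^{d-1})$ indices $b$ have $|\log(z_a/z_b)|\le1$. Under (D), each of these factors is at least $e^{-o(L^2)}$. All other factors exceed $1/2$. This proves (3.5). Finally, $\prod_{b\ne a}\max(z_a,z_b)\ge z_1\cdots z_N$, so (3.1) gives the last assertion. ∎

## 4 Finite-order control of Problem (C-SCG)

We use the Wiener chaos decomposition and Mehler's formula; see [10]. Given $\alpha$, the process $W$ splits into independent pieces $\int\mathbf 1_{\{\alpha=i\}}dW$. Let $\pi_k$ be the orthogonal projection of $L^2(\mathcal G_T)$ onto the chaos of degree $k_i$ in the $i$th piece for every $i$. These projections sum to the identity, preserve adaptedness, and commute with multiplication by bounded functions of $\alpha$. Moreover,
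$$\pi_k\int\phi\,dW=\int\pi_{k-e_{\alpha(s)}}\phi(s)\,dW(s),\tag{4.1}$$
where $e_i$ is the $i$th unit vector and $\pi_k=0$ if $k$ has a negative entry. Put $\Gamma=\sum_k\rho^k\pi_k$. For a matrix function $F$, write $F(\Gamma)=\sum_kF(\rho^k)\pi_k$.

Let $E_1,E_2$ be the conditional expectations given $\mathcal G_T,\mathcal G'_T$. On $\mathcal F_s$-measurable variables they agree with conditioning on $\mathcal G_s,\mathcal G'_s$. Let $\iota:L^2(\mathcal G_T)\to L^2(\mathcal G'_T)$ be the unitary map that replaces $W$ by $W'$. Mehler's formula, which can be checked on stochastic exponentials, reads
$$E_1\iota\eta=\Gamma\eta,\qquad E_2\eta=\iota\Gamma\eta,\qquad\eta\in L^2(\mathcal G_T).\tag{4.2}$$

Let $\Pi(s,i)$ solve the linear system
$$\dot\Pi+\Pi A+A^\top\Pi+C^\top\Pi C+\bar C^\top\Pi\bar C+Q+\sum_j\lambda_{ij}\Pi(s,j)=0,\qquad\Pi(T)=G,$$
and put
$$
\begin{aligned}
S^0&=B^\top\Pi+D^\top\Pi C+\bar D^\top\Pi\bar C+S,\\
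R^0&=R-\operatorname{diag}(0,\gamma^2I)+D^\top\Pi D+\bar D^\top\Pi\bar D.
\end{aligned}
$$
Write $C'=\rho_iC+\bar\rho_i\bar C$ and $D_l'=\rho_iD_l+\bar\rho_i\bar D_l$. For $r\in\mathbb C$ define
$$\mathbf A=\operatorname{diag}(A,A),\qquad\mathbf C=\operatorname{diag}(C,C'),\qquad\mathbf S=\operatorname{diag}(S_1^0,S_2^0),$$
$$\mathbf B(r)=\begin{pmatrix}B_1&rB_2\\rB_1&B_2\end{pmatrix},\quad
\mathbf D(r)=\begin{pmatrix}D_1&rD_2\\rD_1'&D_2'\end{pmatrix},\quad
\mathbf R(r)=\begin{pmatrix}R^0_{11}&rR^0_{12}\\rR^0_{21}&R^0_{22}\end{pmatrix}.$$

Restart the noise and the chain at time $t$ in regime $i$, and define $\mathbb G$ and $\Gamma$ from the restarted processes. For complex square-integrable $\mathbb G$-adapted $w$, consider
$$dX=(\mathbf AX+\mathbf B(r\Gamma)w)ds+(\mathbf CX+\mathbf D(r\Gamma)w)dW,\qquad X(t)=\zeta\in\mathbb C^{2n}.\tag{4.3}$$
If $\tilde X$ corresponds to $(\tilde\zeta,\tilde w)$, define the bilinear form
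$$\mathcal J_r(\zeta,w;\tilde\zeta,\tilde w)=\mathbb E\int_t^T\big[w^\top\mathbf S\tilde X+\tilde w^\top\mathbf SX+w^\top\mathbf R(r\Gamma)\tilde w\big]ds.$$
Bounded functions of $\Gamma$ act boundedly on each $L^2(\mathcal G_s)$. Hence Picard iteration and the usual mean-square estimates apply to (4.3) and to its feedback versions below.

Problem (C-SCG) is the case $(t,i,r)=(0,i_0,1)$ and $\zeta=(\xi,\xi)$. Indeed, set
$$w=(u,\iota^{-1}v),\qquad X=(X^{(1)},X^{(2)})=(E_1x,\iota^{-1}E_2x).\tag{4.4}$$
Conditioning replaces the integrands of the time integral and the observed stochastic integral by their conditional expectations, and removes the unobserved stochastic integral [22, Lemma 5.4]. Apply this to (2.1), written first with $(W,\overline W)$ and then with $(W',\overline W')$. Together with (4.2), it gives (4.3). Itô's formula for $\langle\Pi x,x\rangle$ then gives
$$J_\gamma(\xi;u,v)=\langle\Pi(0,i_0)\xi,\xi\rangle+\mathcal J_1(\zeta,w;\zeta,w).\tag{4.5}$$

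**Lemma 4.1.** *There is a rectangle $\mathcal O=\{|\operatorname{Re}r|<2,\ |\operatorname{Im}r|<\delta_1\}$ such that, for $0<t<T$, $i\in\mathcal S$ and $r\in\mathcal O$,*
$$\operatorname{Re}\mathcal J_r(0,w;0,\Sigma\bar w)\ge\tfrac\delta2\|w\|^2.\tag{4.6}$$

*Proof.* Write $w=(w_1,w_2)$. The block structure of (4.3) gives
$$\mathcal J_r(0,w;0,\tilde w)=m_{11}(w_1,\tilde w_1)+m_{22}(w_2,\tilde w_2)+r\big[m_{12}(w_1,\tilde w_2)+m_{12}(\tilde w_1,w_2)\big].$$
The $m_{jl}$ are real bilinear forms, independent of $r$ and bounded uniformly in $(t,i)$. The forms $m_{11}$ and $m_{22}$ are the costs of the two players acting alone from $(t,i)$. They satisfy (2.3): extend a control by zero before $t$, and multiply it by the indicator of the event $\{\alpha(t)=i\}$, which has positive probability.

For $\tilde w=\Sigma\bar w$ the bracket is purely imaginary. The real part is therefore at least $(\delta-c|\operatorname{Im}r|)\|w\|^2$. ∎

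We now introduce a Riccati equation for complex symmetric matrices $P(s,i,r)$:
$$
\left\{\begin{aligned}
&\dot P+P\mathbf A+\mathbf A^\top P+\mathbf C^\top P^+\mathbf C-\hat S^\top\hat R^{-1}\hat S+\sum_j\lambda_{ij}P(s,j,r)=0,\\
&P(T,i,r)=0,
\end{aligned}\right.\tag{4.7}
$$
where
$$P^+=P(s,i,\rho_ir),\qquad\hat S=\mathbf B^\top P+\mathbf D^\top P^+\mathbf C+\mathbf S,\qquad\hat R=\mathbf R+\mathbf D^\top P^+\mathbf D.$$
Since $\rho_i\mathcal O\subset\mathcal O$, this is an ordinary differential equation in the Banach space of $\mathcal S$-tuples of bounded holomorphic symmetric matrix functions on $\mathcal O$. A *solution* is required to have $\hat R^{-1}$ bounded, uniformly in $(i,r)$ and almost every $s$. Put $\Theta=-\hat R^{-1}\hat S$.

The corresponding solvability result for complete information is [17, Theorem 4.3]. Its proof compares real symmetric matrices. Since we need complex $r$, we use a continuation argument.

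**Theorem 4.1.** *Let (H1)–(H3) hold. Then (4.7) has a unique solution. It is real for real $r$, and $\Theta(-r)=\Sigma\Theta(r)\Sigma$. In the variables (4.4), the saddle point of Problem (C-SCG) is $w^*=\Theta(\Gamma)X$.*

*Proof.* For $\kappa\in[0,1]$, replace $(\mathbf S,\mathbf R)$ by $(\kappa\mathbf S,\ \kappa\mathbf R+(1-\kappa)\delta\Sigma)$. Inequality (4.6) remains true, and $P=0$ is a solution for $\kappa=0$.

Suppose that a solution exists for some $\kappa$. Apply Itô's formula to $(\pi_kX)^\top P(s,\alpha,r\rho^k)\pi_k\tilde X$, take expectations, and sum over $k$. The index shift in (4.1) turns $P$ into $P^+$ in the quadratic variation term. We obtain
$$\mathcal J_r(\zeta,w;\tilde\zeta,\tilde w)=\zeta^\top P(t,i,r)\tilde\zeta+\mathbb E\int_t^T(w-\Theta X)^\top\hat R(\tilde w-\Theta\tilde X)ds,\tag{4.8}$$
where $\Theta$ and $\hat R$ are evaluated at $r\Gamma$. This yields two bounds that do not depend on $\kappa$.

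First, start from $\zeta$ and take $w=\Theta X$. By (4.8), $\mathcal J_r(\zeta,w;0,\Sigma\bar w)=0$. Hence
$$\tfrac\delta2\|w\|^2\le|\mathcal J_r(\zeta,0;0,\Sigma\bar w)|\le c|\zeta|\,\|w\|.$$
It follows that $|\zeta^\top P\tilde\zeta|=|\mathcal J_r(\zeta,w;\tilde\zeta,0)|\le c|\zeta||\tilde\zeta|$. Thus $|P|\le c$, also at $t=0$ by continuity.

Second, let $t\in(0,T)$ be a Lebesgue point of all coefficients, and let $a$ be a constant complex vector. Take zero initial states, $w=\Theta X+a\mathbf 1_{[t,t+\epsilon]}$ and $\tilde w=\Sigma\bar w$. On $[t,t+\epsilon]$, both $X$ and $\tilde X$ have mean square $O(\epsilon)$. Dividing (4.8) by $\epsilon$, using (4.6) and letting $\epsilon\downarrow0$, we get
$$\operatorname{Re}\,a^\top\hat R(t,i,r)\Sigma\bar a\ge\tfrac\delta2|a|^2.$$
So $\hat R^{-1}$ has operator norm at most $2/\delta$.

By these two bounds, the vector field of (4.7) is defined and Lipschitz in $(P,\kappa)$ on a tube around the solution. Neither the radius of the tube nor the Lipschitz constant depends on $\kappa$. Picard's theorem and Gronwall's inequality therefore give solutions on $[0,T]$ for all parameters within a fixed distance of $\kappa$. Finitely many steps reach $\kappa=1$.

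Gronwall's inequality also gives uniqueness. The functions $\overline{P(\bar r)}$ and $\Sigma P(-r)\Sigma$ solve (4.7) as well, which proves the symmetries. Finally, (4.5) and (4.8) show that $w=\Theta(\Gamma)X$ is a critical point. By Lemma 2.1 it is the saddle point. ∎

**Theorem 4.2.** *Let (H1)–(H3) hold. For every $N\ge1$ there is a linear filter of order $2nN$, with sensitivity bounded independently of $N$, such that*
$$\operatorname{gap}(u)\le c^N\tau_N^2.$$
*Consequently,*
$$\limsup_{\varepsilon\downarrow0}\frac{M(\varepsilon)}{(\log(1/\varepsilon))^{d/(d+1)}}\le n\,c_\rho.\tag{4.9}$$

*Proof.* **Step 1: even coefficients.** Put $\Xi(r)=\operatorname{diag}(I_n,rI_n)$ and
$$
\begin{aligned}
F_0(r)&=\Xi(r)(\mathbf A+\mathbf B\Theta)(r)\,\Xi(r)^{-1},\\
F_1(r)&=\Xi(\rho_ir)(\mathbf C+\mathbf D\Theta)(r)\,\Xi(r)^{-1},\\
H(r)&=(I,0)\,\Theta(r)\,\Xi(r)^{-1}.
\end{aligned}
$$
By Theorem 4.1, the matrices $\mathbf A+\mathbf B\Theta$, $\mathbf C+\mathbf D\Theta$ and $\Theta$ have even diagonal blocks and odd off-diagonal blocks. Hence $F_0,F_1,H$ extend to even holomorphic functions on $\mathcal O$. They are real for real $r$ and uniformly bounded.

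Along the saddle point, let $Z_k=\Xi(\rho^k)\pi_kX$. By (4.1),
$$dZ_k=F_0(\rho^k)Z_kds+F_1(\rho^{k-e_\alpha})Z_{k-e_\alpha}dW,\qquad u^*=\sum_kH(\rho^k)Z_k,\tag{4.10}$$
where terms with a negative index are zero.

**Step 2: a Hilbert space realization.** Let $\psi$ map $\mathcal O$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)>0$. It is odd, and real for real $r$. Let $\mathcal H$ be the real Hilbert space of functions $\sum_ja_j\psi^{2j}$ with squared norm $\sum_ja_j^2$. It consists of the even functions in the Hardy space of $\mathcal O$ that are real for real $r$. Its reproducing kernels $\varkappa_r=\sum_j\psi(r)^{2j}\psi^{2j}$ have bounded norms for $r\in[-1,1]$.

Multiplication by a bounded even holomorphic function that is real for real $r$ is bounded on $\mathcal H$ by the supremum norm. By Littlewood's subordination theorem [14], composition with a holomorphic self-map of the disc that fixes $0$ is a contraction of the Hardy space. So $\phi\mapsto\phi(\rho_i\,\cdot)$ is a contraction of $\mathcal H$. Taking adjoints, we obtain uniformly bounded operators on $\mathbb R^{2n}\otimes\mathcal H$, depending on $(s,i)$, with
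$$
\begin{gathered}
\mathsf F_0(\zeta\otimes\varkappa_r)=F_0(r)\zeta\otimes\varkappa_r,\qquad
\mathsf F_1(\zeta\otimes\varkappa_r)=F_1(r)\zeta\otimes\varkappa_{\rho_ir},\\
\mathsf H(\zeta\otimes\varkappa_r)=H(r)\zeta.
\end{gathered}
$$
The series $\mathsf Z=\sum_kZ_k\otimes\varkappa_{\rho^k}$ converges in mean square by orthogonality. By (4.10),
$$d\mathsf Z=\mathsf F_0\mathsf Z\,ds+\mathsf F_1\mathsf Z\,dW,\qquad u^*=\mathsf H\mathsf Z.$$

**Step 3: Galerkin projection.** Choose distinct $r_1,\dots,r_N\in[0,1]$ such that $p(z)=\prod_a(z-r_a^2)$ satisfies $\sup_K|p|\le2\tau_N$. Let $\mathsf P$ be the orthogonal projection onto the span of the $\varkappa_{r_a}$, acting componentwise. The orthogonal complement of this span consists of the multiples of a finite Blaschke product in $\psi^2$. Hence, for $r\in[-1,1]$,
$$\|(I-\mathsf P)\varkappa_r\|=\|\varkappa_r\|\prod_a\frac{|\psi(r)^2-\psi(r_a)^2|}{1-\psi(r)^2\psi(r_a)^2}\le c^N|p(r^2)|.$$
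The inequality holds because $\psi(r)^2$ is a Lipschitz function of $r^2$ and stays away from $1$. Orthogonality of the $Z_k$ now gives
$$\sup_s\mathbb E\|(I-\mathsf P)\mathsf Z(s)\|^2\le c^N\tau_N^2.$$

Define a linear filter on the $2nN$-dimensional range of $\mathsf P$ by
$$dy=\mathsf P\mathsf F_0y\,ds+\mathsf P\mathsf F_1y\,dW,\qquad y(0)=\mathsf P\mathsf Z(0),\qquad u=\mathsf Hy.$$
In orthonormal coordinates, the operator norms of its coefficients are bounded independently of $N$. The same is therefore true of its sensitivity. The process $\mathsf P\mathsf Z-y$ starts at zero and has drift $\mathsf P\mathsf F_0(\mathsf Z-y)$ and diffusion $\mathsf P\mathsf F_1(\mathsf Z-y)$. Gronwall's inequality yields $\|u-u^*\|^2\le c^N\tau_N^2$, and (2.4) bounds the gap.

By Proposition 3.1, this bound is at most
$$\exp\Big(-(1+o(1))\frac{2d}{d+1}\,\omega^{-1/d}N^{1+1/d}\Big).$$
Solving for $N$ proves (4.9). ∎

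**Remark 4.1.** If $\mathcal S_0=\emptyset$, then $K\subset\{0,1\}$. The same construction with $p(z)=z(z-1)$ gives an exactly optimal filter of order $4n$.

## 5 Two extremal examples

Both examples have $T=2$ and $u,v\in\mathbb R^n$, and they allow any chain as in Section 2. On $[0,1)$ the controls do not enter the state equation. On $[1,2]$ we take $\dot x=u+v$. The cost is
$$J_\gamma=\mathbb E\Big\{\int_1^2|x|^2ds+\int_0^2(|u|^2-|v|^2)ds\Big\},$$
which corresponds to $R_1=R_2=I$ and $\gamma^2=2$. Since $J_0(0;0,v)\le\frac32\|v\|^2$, (H2) and (H3) hold.

For $\mu\in[-1,1]$ and $s\in[1,2]$, put
$$g_\mu(s)=\frac{\sinh((2-s)\sqrt\mu)}{\sqrt\mu\,\cosh\sqrt\mu}.$$
This is a real analytic function of $\mu$, and $1/2\le\cosh\sqrt\mu\le2$. The next computation uses the two-projection decomposition of Halmos [8].

**Lemma 5.1.** *For $s\in[1,2]$, the variable $u^*(s)$ is $\mathcal G_1$-measurable. If $r=\rho^k$ and $\mu=(1-r^2)^{1/2}>0$, then*
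$$
\begin{aligned}
\pi_ku^*(s)&=-Y_k^+g_\mu(s)-Y_k^-g_{-\mu}(s),\\
Y_k^\pm&=\tfrac12\,\pi_k\Big[X^{(1)}(1)\pm\mu^{-1}\big(X^{(1)}(1)-rX^{(2)}(1)\big)\Big].
\end{aligned}\tag{5.1}
$$

*Proof.* The operator $\Delta=E_1-E_2$ is a self-adjoint contraction that preserves $L^2(\mathcal F_1)$. Put $\phi(s)=g_\Delta(s)x(1)$. Take $u=v=0$ before time $1$, and $u=-E_1\phi$, $v=E_2\phi$ afterwards. Then $\dot x=-\Delta\phi$. Since $\ddot\phi=\Delta\phi$, $\dot\phi(1)=-x(1)$ and $\phi(2)=0$, we have $\phi(s)=\int_s^2x(t)dt$. On $[1,2]$ the gradients of the cost are therefore $2(u+E_1\phi)$ and $2(E_2\phi-v)$. Both vanish, so this pair is the saddle point.

If $\eta=\pi_k\eta$, then (4.2) gives $\Delta\eta=\eta-r\iota\eta$ and $\Delta^2\eta=\mu^2\eta$. Hence
$$g_\Delta\eta=\tfrac12\sum_\pm g_{\pm\mu}\,(\eta\pm\mu^{-1}\Delta\eta).$$
Pairing this with $x(1)$ proves (5.1). ∎

For a real polynomial $\varphi$, let $|\varphi|_1$ be the sum of the absolute values of its coefficients.

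**Lemma 5.2.** *If $N\ge2$ and $\deg\varphi\le2N$, there is a linear functional $\mathfrak f$ on $L^2(1,2)$ with*
$$\|\mathfrak f\|\le N^{cN}|\varphi|_1,\qquad\sup_{|\mu|\le1}\Big|\mathfrak f(g_\mu)-\frac{\varphi(\mu)}{\cosh\sqrt\mu}\Big|\le c\,e^{-N^3}|\varphi|_1.$$

*Proof.* It suffices to treat $\varphi=\mu^j$ with $j\le2N$. With $t=2-s$,
$$g_\mu\cosh\sqrt\mu=\sum_{l\ge0}\mu^l\frac{t^{2l+1}}{(2l+1)!}.$$
Put $N_1=2N^3+1$. Let $\mathfrak f$ project orthogonally onto the polynomials of degree at most $N_1$ and then take the $(2j+1)$th derivative in $t$ at $0$. On $[0,1]$, such polynomials satisfy $\|p\|_\infty\le(N_1+1)\|p\|_2$ and Markov's inequality $\|p'\|_\infty\le2N_1^2\|p\|_\infty$; see [3]. Thus $\|\mathfrak f\|\le N^{cN}$.

The functional maps the Taylor polynomial of degree $N_1$ of the above series to $\mu^j$. The remainder is at most $1/N_1!$, and $N^{cN}/N_1!=O(e^{-N^3})$. ∎

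For an interval $I\subset[0,1]$, let $\mathcal E(I)$ be the stochastic exponential of $\int_I\mathbf 1_{\{\alpha\in\mathcal S_0\}}dW$. If the chain spends time $\ell_i$ in regime $i$ during $I$, then for $k$ supported on $\mathcal S_0$,
$$\mathbb E^\alpha|\pi_k\mathcal E(I)|^2=\prod_{i\in\mathcal S_0}\ell_i^{k_i}/k_i!.\tag{5.2}$$

**Example 1.** Let $\xi=(1,\dots,1)$. Divide $[0,1)$ into $2n$ equal intervals $I_j^{(1)},I_j^{(2)}$, $1\le j\le n$. When $\alpha(s)=i\in\mathcal S_0$, set
$$dx_j=x_j\Big(dW-\frac{\rho_i}{\bar\rho_i}d\overline W\Big)\ \text{ on }I_j^{(1)},\qquad dx_j=\frac{x_j}{\bar\rho_i}\,d\overline W\ \text{ on }I_j^{(2)}.$$
At all other times in $[0,1)$, set $dx_j=0$. Then (H1) holds, and (4.3) gives $X_j^{(l)}(1)=\mathcal E(I_j^{(l)})$ for $l=1,2$.

**Theorem 5.1.** *In Example 1, for all sufficiently large $N$, every linear filter of order less than $2nN$ satisfies*
$$\operatorname{gap}(u)\ge N^{-cN}\tau_N^2.$$
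*If Condition (D) holds, then*
$$M(\varepsilon)\sim n\,c_\rho\,(\log(1/\varepsilon))^{d/(d+1)}\qquad(\varepsilon\downarrow0).\tag{5.3}$$

*Proof.* As in the Hankel rank bounds of model reduction [5], we find information about the past that the filter state misses.

With positive probability, the chain spends time at least $1/(4n|\mathcal S|)$ in each regime during each $I_j^{(l)}$. Condition on such a path, and take $k^1,\dots,k^N$ from Lemma 3.1. Under $\mathbb E^\alpha$, the $2nN$ variables $\pi_{k^a}X_j^{(l)}(1)$ are centered and mutually orthogonal. By (5.2), their norms are at least $N^{-cN}$.

Their span contains a unit vector $\eta$ orthogonal to every coordinate of $y(1)$. For $s\ge1$, the expectation of $u(s)$ given $\alpha$ and $\mathcal G_1$ is affine in $y(1)$, with coefficients depending only on $s$ and $\alpha$. Thus $\mathbb E^\alpha[\eta u(s)]=0$. Put $\mu_a=(1-\hat z_a)^{1/2}$ and $b_a^\pm=\mathbb E^\alpha[\eta Y_{k^a}^\pm]$. By Lemma 5.1,
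$$f(s):=\mathbb E^\alpha[\eta(u(s)-u^*(s))]=\sum_{a,\pm}b_a^\pm g_{\pm\mu_a}(s).$$

The vector $\eta$ has an inner product of modulus at least $N^{-cN}$ with one of the $2nN$ variables. By (5.1),
$$\pi_kX^{(1)}(1)=Y_k^++Y_k^-,\qquad r\pi_kX^{(2)}(1)=(1-\mu)Y_k^++(1+\mu)Y_k^-.$$
Since $|\rho^{k^a}|\ge q^{N/2}$, it follows that $b_*:=\max_{a,\pm}|b_a^\pm|\ge N^{-cN}$.

Choose $a$ and a sign attaining this maximum, and put
$$\varphi(\mu)=\frac12\Big(1\pm\frac\mu{\mu_a}\Big)\prod_{l\ne a}\frac{1-\mu^2-\hat z_l}{\hat z_a-\hat z_l}.$$
This polynomial equals $1$ at the chosen node and $0$ at the other $2N-1$ nodes $\pm\mu_l$. By Lemma 3.1, (3.2) and $\mu_a^2\ge1-q$,
$$|\varphi|_1\le c\,2^N/\tau_N\le e^{cN^2}.$$
Apply the functional of Lemma 5.2 to $f$ componentwise. For large $N$,
$$|\mathfrak f(f)|\ge b_*\big(\tfrac12-cNe^{cN^2-N^3}\big)\ge b_*/4.$$
Therefore $\|f\|_{L^2(1,2)}\ge N^{-cN}\tau_N$.

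The Cauchy–Schwarz inequality gives $\mathbb E^\alpha\int_1^2|u-u^*|^2ds\ge\|f\|_{L^2(1,2)}^2$. Integrating over the chosen paths and using (2.4) proves the first assertion. Since $N\log N=o(N^{1+1/d})$, Proposition 3.1 and (4.9) give (5.3). ∎

**Remark 5.1.** For a constant correlation $0<|\rho|<1$, (5.3) reads
$$M(\varepsilon)\sim n\sqrt{2\log(1/\varepsilon)/\log(1/|\rho|)}.$$
For $\rho=(1/2,1/4)$ we have $d=1$ and $\omega=1/\log4$. For $\rho=(1/2,1/3)$ we have $d=2$ and $\omega=1/(2\log4\log9)$. These give the constants quoted in the Introduction.

**Remark 5.2.** Condition (D) cannot simply be omitted. Let $|\mathcal S|\ge2$. On $(0,1)^{\mathcal S}$, the closure of $K$ varies continuously in the Hausdorff metric, so each $\tau_N$ is continuous. Vectors with $d=1$ are dense, and so are vectors with $d=|\mathcal S|$ that satisfy (D). By Proposition 3.1 and Baire's theorem, for a residual set of $\rho$ the sequence $\log\log(1/\tau_N)/\log N$ has both $2$ and $1+1/|\mathcal S|$ as limit points. For such $\rho$, Theorems 4.2 and 5.1 give, in Example 1,
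$$\liminf_{\varepsilon\downarrow0}\frac{\log M(\varepsilon)}{\log\log(1/\varepsilon)}\le\frac12<\frac{|\mathcal S|}{|\mathcal S|+1}\le\limsup_{\varepsilon\downarrow0}\frac{\log M(\varepsilon)}{\log\log(1/\varepsilon)}.$$

In Example 1, the control $u^*$ depends on finitely many stochastic integrals and occupation times, which a nonlinear filter could store. The next example removes this possibility.

**Example 2.** Let $n=2$ and $\xi=(0,1)$, and fix $i_*$ with $\rho_{i_*}^2=q$. Divide $[0,1)$ into consecutive intervals $I_1,I_1',I_2,I_2',\dots$ with $|I_l|=|I_l'|=1/(2l(l+1))$. Set
$$
\begin{aligned}
&dx_1=0,\quad dx_2=\mathbf 1_{\{\alpha\in\mathcal S_0\}}x_2\,dW&&\text{on }I_l,\\
&dx_1=\mathbf 1_{\{\alpha=i_*\}}x_2\,dW,\quad dx_2=0&&\text{on }I_l'.
\end{aligned}
$$
Again (H1) holds.

**Theorem 5.2.** *Let Condition (D) hold. In Example 2 there are $c_0,\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$, every filter, linear or not, of order $M$ and sensitivity at most $\Lambda$ with $\operatorname{gap}(u)\le\varepsilon$ satisfies*
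$$M\ge c_0\,\frac{\log(1/\varepsilon)}{\log(\Lambda/\varepsilon)}\,(\log(1/\varepsilon))^{d/(d+1)}.$$
*In particular, the exponent $d/(d+1)$ is optimal among filters with sensitivity polynomial in $1/\varepsilon$, and no filter of finite order attains the value.*

*Proof.* We use a covering argument of the kind used for stable nonlinear approximation in [4]. Write
$$\chi:=x_1(1)=\sum_{l\ge1}\beta_l\Phi_l,\qquad\beta_l=\int_{I_l'}\mathbf 1_{\{\alpha=i_*\}}dW,\qquad\Phi_l=\prod_{j\le l}\mathcal E(I_j).$$
Let $\pi[z]$ be the sum of the $\pi_k$ with $\rho^{2k}=z$; it is zero if $z\notin K$.

Put $L=\log(1/\varepsilon)$, and let $N'$ be the least integer with $z_1\cdots z_{N'}\le\varepsilon$. By (3.4), $(N')^{1+1/d}$ is comparable to $L$. Let $N=\lfloor\kappa N'\rfloor$, where $\kappa>0$ is a sufficiently small constant. All estimates below hold for small $\varepsilon$, uniformly in the filter. We study the random vector $U\in\mathbb R^N$ given by
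$$U_a=\pi[qz_a]\chi=\sum_{l\ge1}\beta_l\,\pi[z_a]\Phi_l.\tag{5.4}$$

**Step 1: recovering $U$ from the optimal control.** Since $x(1)$ is $\mathcal G_1$-measurable, $X^{(2)}(1)=\Gamma x(1)$. By Lemma 5.1, the first coordinate of $u^*$ on $[1,2]$ is
$$u_1^*=-\sum_{z\in K,\ z\le q}\pi[z]\chi\sum_\pm\frac{1\pm\mu}2\,g_{\pm\mu},\qquad\mu=\sqrt{1-z}.\tag{5.5}$$
For $a\le N$, (3.4) shows that $qz_a$ is one of $z_1,\dots,z_{N'+1}$. Let $p_a$ be its Lagrange polynomial for these nodes. By (3.4) and (3.5), for small $\kappa$ the denominator of $p_a$ has modulus at least
$$(qz_N)^{N'}e^{-o(L)}\ge\varepsilon^{1/50}.$$
Its numerator has modulus at most $z_1\cdots z_{N'}\le\varepsilon$ on $K\setminus\{qz_a\}$. So $|p_a|\le\varepsilon^{49/50}$ on that set.

Apply Lemma 5.2, with $N'$ in place of $N$, to $\varphi(\mu)=p_a(1-\mu^2)$. Here $|\varphi|_1\le2^{N'}\varepsilon^{-1/50}$. Divide the resulting functional by
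$$-\sum_\pm\frac{1\pm\mu}{2\cosh\sqrt{\pm\mu}}\in[-2,-\tfrac12],\qquad\mu=\sqrt{1-qz_a}.$$
Note that $N'\log N'=o(L)$ and $L=o((N')^3)$, and that the terms of (5.5) are orthogonal. The $N$ functionals therefore form a linear map $\mathfrak F:L^2(1,2)\to\mathbb R^N$ with
$$\|\mathfrak F\|\le\varepsilon^{-1/20},\qquad\mathbb E|\mathfrak Fu_1^*-U|^2\le\varepsilon.\tag{5.6}$$

**Step 2: the filter confines $U$ to few balls.** By the Markov property and the sensitivity bound, on $[1,2]$ we have
$$\mathbb E[u_1\mid\mathcal G_1]=\Psi(\alpha(1),y(1)),$$
where each $\Psi(i,\cdot):\mathbb R^M\to L^2(1,2)$ is $\Lambda$-Lipschitz. Since $u_1^*$ is $\mathcal G_1$-measurable, (2.4) and (5.6) give
$$\mathbb E|\mathfrak F\Psi(\alpha(1),y(1))-U|^2\le c\,\varepsilon^{9/10}.$$
By Chebyshev's inequality, outside an event of probability at most $\varepsilon^{1/3}$ this distance is at most $\varepsilon^{1/4}$ and $|y(1)|\le\Lambda/\varepsilon$.

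Cover the ball of radius $\Lambda/\varepsilon$ in $\mathbb R^M$ by at most $(3\Lambda^2/\varepsilon^3)^M$ balls of radius $\varepsilon^2/\Lambda$. Outside the exceptional event, $U$ then lies in a union of at most $|\mathcal S|(3\Lambda^2/\varepsilon^3)^M$ deterministic balls of radius $2\varepsilon^{1/4}$.

**Step 3: the law of $U$ is spread out.** Let $\mathcal A$ be the event that the chain spends at least the fraction $1/(2|\mathcal S|)$ of each $I_l$ and $I_l'$, $l\le N$, in each regime. Divide each of these intervals into $2|\mathcal S|$ equal pieces, and require the chain to stay in regime $j$ throughout piece $2j$. Since all off-diagonal rates are positive, this shows that $\mathbb P(\mathcal A)\ge N^{-cN}$.

Condition on a path in $\mathcal A$, and put
$$\mathsf D_j=\det(\pi[z_a]\Phi_l)_{a,l\le j},\qquad\mathsf D_0=\Phi_0=1.$$
For $j\le N$, choose $k$ supported on $\mathcal S_0$ with $\rho^{2k}=z_j$. Every such $k$ has $|k|\le cN^{1/d}$. Write $\pi_k\mathcal E(I_j)=\sigma_j\eta_j$, where $\eta_j$ has unit norm under $\mathbb E^\alpha$ and $\sigma_j>0$. By (5.2), $\sigma_j\ge N^{-cN^{1/d}}$.

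Only the last column of $\mathsf D_j$ depends on the noise in $I_j$. Multiplying its $a$th entry by $\eta_j$ and integrating out that noise gives $\sigma_j\,\pi[z_a/z_j]\Phi_{j-1}$. This equals $0$ for $a<j$, because $z_a/z_j>1$, and it equals $\sigma_j$ for $a=j$. By induction,
$$\mathbb E^\alpha[\eta_1\cdots\eta_N\mathsf D_N]=\sigma_1\cdots\sigma_N.$$
The $\eta_j$ are conditionally independent, so $\mathbb E^\alpha\mathsf D_N^2\ge(\sigma_1\cdots\sigma_N)^2$.

The determinant $\mathsf D_N$ is a polynomial of degree $J\le cN^{1+1/d}$ in Gaussian variables. Hypercontractivity [10, Chapter 5] gives $\mathbb E^\alpha\mathsf D_N^4\le9^J(\mathbb E^\alpha\mathsf D_N^2)^2$. By the Paley–Zygmund inequality, the event
$$\mathcal B=\mathcal A\cap\{|\mathsf D_N|\ge\tfrac12\sigma_1\cdots\sigma_N\}$$
has probability at least $N^{-cN}e^{-cN^{1+1/d}}$. For small $\kappa$ this is at least $\varepsilon^{1/10}$.

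Now condition on $\alpha$, on the noise in all the intervals $I_l$, and on the $\beta_l$ with $l>N$. These data determine $\mathcal B$. On $\mathcal B$, the variables $\beta_1,\dots,\beta_N$ are independent Gaussians with variances at least $N^{-c}$. By (5.4), $U$ is an affine image of them with determinant $\mathsf D_N$. Its conditional density is therefore at most
$$\exp(cN^{1+1/d}\log N)\le\varepsilon^{-N/10},$$
because $N^{1/d}\log N=o(L)$.

**Step 4: comparison of volumes.** Each ball in Step 2 has volume at most $(4\varepsilon^{1/4})^N$. Hence
$$\varepsilon^{1/10}\le\mathbb P(\mathcal B)\le\varepsilon^{1/3}+|\mathcal S|\,(3\Lambda^2/\varepsilon^3)^M\,(4\varepsilon^{3/20})^N.$$
For small $\varepsilon$ this forces $M\log(3\Lambda^2/\varepsilon^3)\ge NL/10$, which is the stated bound. Theorem 4.2 supplies the matching upper bound. Fixing a filter and letting $\varepsilon\downarrow0$ shows that its gap cannot be zero. ∎

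## 6 Conclusions

The $n$-dimensional filter of [21] depends on the information structure. For correlated observations, under (H1)–(H3) and Condition (D), the worst-case order of an $\varepsilon$-optimal linear filter is asymptotic to $n\,c_\rho(\log(1/\varepsilon))^{d/(d+1)}$. The exponent depends only on the number of multiplicatively independent correlations, and the constant does not depend on the transition rates. Nonlinear filters with polynomial sensitivity cannot improve the exponent.

We have not determined the best constant for nonlinear filters. Our filtrations are also exogenous. When the players observe the controlled state, their actions carry information, as in [1, 6, 9], and the present method does not cover that case.

## References

[1] S. Babichenko, Forecasting and manipulating the forecasts of others, arXiv:2603.12140.

[2] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser, 1995.

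[3] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[4] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, Optimal stable nonlinear approximation, *Found. Comput. Math.* 22 (2022).

[5] K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, *Internat. J. Control* 39 (1984).

[6] Y. Guan, I. Shames and T. Summers, Forward-backward dynamic programming for LQG dynamic games with partial and asymmetric information, arXiv:2603.18304.

[7] Y. Guan, I. Shames and T. Summers, Best response dynamics for zero-sum dynamic games with partial-asymmetric information, arXiv:2608.13755; see also arXiv:2501.06181.

[8] P. R. Halmos, Two subspaces, *Trans. Amer. Math. Soc.* 144 (1969).

[9] B. Hambly, R. Xu and H. Yang, Linear-quadratic Gaussian games with asymmetric information: belief corrections using the opponents actions, arXiv:2307.15842.

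[10] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[11] A. G. Khovanskii, Newton polyhedron, Hilbert polynomial, and sums of finite sets, *Funct. Anal. Appl.* 26 (1992).

[12] I. Makarov and O. Rytchkov, Forecasting the forecasts of others: implications for asset pricing, *J. Econom. Theory* 147 (2012).

[13] K. Nimark, Dynamic higher order expectations, working paper, 2017.

[14] J. H. Shapiro, *Composition Operators and Classical Function Theory*, Springer, 1993.

[15] J. Shi, G. Wang and J. Xiong, Stochastic linear quadratic Stackelberg differential game with overlapping information, arXiv:1804.07466.

[16] Y. Si and J. Shi, An overlapping information linear-quadratic Stackelberg stochastic differential game with two leaders and two followers, arXiv:2401.08112.

[17] J. Sun, Two-person zero-sum stochastic linear-quadratic differential games, arXiv:2005.11701.

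[18] R. M. Townsend, Forecasting the forecasts of others, *J. Political Economy* 91 (1983).

[19] W. W. Willman, Formal solutions for a class of stochastic pursuit-evasion games, *IEEE Trans. Automat. Control* 14 (1969).

[20] F. Wu, X. Li and X. Zhang, Open-loop and closed-loop solvabilities for zero-sum stochastic linear quadratic differential games of Markovian regime switching system, arXiv:2409.01973.

[21] N. Xiang and J. Shi, Stochastic linear-quadratic optimal control problems with Markovian regime switching and $H_\infty$ constraint under partial information, arXiv:2601.04652.

[22] J. Xiong, *An Introduction to Stochastic Filtering Theory*, Oxford University Press, 2008.

[23] Z. Yu, An optimal feedback control-strategy pair for zero-sum linear-quadratic stochastic differential game: the Riccati equation approach, *SIAM J. Control Optim.* 53 (2015).
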